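# The Price of Few Examples: Teaching Dimension versus Teaching Size for Universal Languages

Claude

*Autonomous unpublished manuscript*

**Abstract** A witness set can be small by having few examples (teaching dimension) or few bits (teaching size). The second measure was introduced because a witness with few examples may need very long ones. We determine how long. Let $B(k)$ be the busy beaver function, the largest number with a $k$-bit description. For a time-bounded learner that prefers short programs, every concept with an $n$-bit program has a witness of size at most $B(n+O(1))$. If the number of examples must be minimal, the bound becomes $B(3n/2+O(1))$, and tolerating $2^j$ extra examples takes about $j$ bits off the argument. These bounds hold in every language. The constant $3/2$ and the whole trade-off are best possible: every language has an extension, costing 16 bits per program, in which equality tests attain them. Without a time bound, the same law holds one Turing jump higher. In the other direction, a concept that can be taught with three examples may need $\Omega(2^n)$ examples in every witness of minimum size.

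**Keywords** Machine Teaching, Teaching Size, Teaching Dimension, Universal Languages, Busy Beaver, Projective Planes.

## 1 Introduction

To teach a program by examples, a teacher must rule out every program that the learner would prefer to it. The traditional cost of doing so is the teaching dimension, the least number of examples required (Goldman and Kearns, 1995; Balbach, 2008; Gao et al., 2016). Telle, Hernández-Orallo and Ferri (2019) objected that this count ignores the length of the examples. They proposed the teaching size instead, and showed that concepts of teaching dimension 1 can have arbitrarily large teaching size.

That result concerns concepts for which *every* witness is large. It does not say what is lost by optimizing the wrong measure, when a small witness exists and the teacher rejects it to save an example. So we ask: *for a concept with an $n$-bit program, how large must a witness become if it is to have the fewest examples, or nearly the fewest?*

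The natural guess is the busy beaver number $B(n)$, which bounds anything that can be computed from the program. The answer is $B(3n/2)$. Roughly, there are $2^n$ concepts, the best witness for each can be improved $2^{n/2}$ times as longer inputs are admitted, and each improvement can be postponed until one more computation has halted.

Table 1 summarizes the results. Here $B'$ is the busy beaver function for machines with a halting oracle.

**Table 1** Worst-case size of the smallest admissible witness, over all languages and all concepts with $n$-bit programs. Arguments are exact up to $O(1)$, and up to $O(\log(j+2))$ in the middle column, where $0\le j\le n/2$.

| Learner | Any number of examples | Fewer than $2^j$ extra examples | Fewest examples |
|---|---|---|---|
| Time-bounded | $B(n)$ | $B(3n/2-j)$ | $B(3n/2)$ |
| Unbounded | $B'(n)$ | $B'(3n/2-j)$ | $B'(3n/2)$ |

Our contributions are the following:

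- We determine the worst-case teaching size. For the unbounded learner it is $B'(n\pm O(1))$ in every optimal language, already for indicator functions of finite sets (Theorem 1).
- We prove the remaining upper bounds of Table 1 for every language and every concept, total or partial (Theorem 2).
- We show that they are attained in an extension of any given language, by concepts whose teaching size is only $O(n2^{n/2})$ (Theorem 3). Together with Theorem 2, this is our main result.
- We determine the opposite price: minimizing size can raise the number of examples from 3 to $\Theta(2^n)$ (Theorem 4).

Section 2 fixes the framework, and Sections 3 to 6 prove the four theorems in this order. Section 7 discusses related work, and Section 8 states what remains open.

## 2 The General Framework

Programs, inputs and outputs are binary strings. Programs are ordered by $\prec$, first by length and then lexicographically. The inputs in the same order are $x_1,x_2,\dots$. A *language* assigns a partial computable function to each program, uniformly, together with a step count for which "$p$ halts on $i$ within $t$ steps" is decidable.

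We treat two learners from Telle et al. (2019) together, through the *behavior* $[p]$ of a program.

- In the *unbounded setting*, $[p](i)$ is the output of $p$ on $i$, or $\perp$ if $p$ does not halt.
- In the *time-bounded setting*, a computable function $f$ is fixed, and $[p](i)=\perp$ also when $p$ takes more than $f(|i|)$ steps.

A *concept* is the behavior of some program, and $K(c)$ is the length of the first program with behavior $c$. An example $\langle i,o\rangle$ *refutes* $p$ if $[p](i)\ne o$. A program *fits* a set of examples if none of them refutes it. The learner returns the first program that fits. A finite set $S$ is a *witness* for $c$ if this program has behavior $c$. Equivalently, $S$ is true of $c$ and refutes every program before the first program of $c$.

Our time-bounded setting simplifies the original in two ways. We omit the extra time granted to look-up tables, and we require the returned program to compute the concept within the time bound. All our lower bounds use total concepts, so their witnesses never contain $\perp$.

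### 2.1 Teaching size with few examples

The size of an example set is $\delta(S)=\sum_{\langle i,o\rangle\in S}(|i|+|o|+1)$, with $|\perp|=1$. Only Section 6 depends on the details of this encoding. With $S$ ranging over the witnesses for $c$, define

$$TD(c)=\min_S|S|,\qquad TS(c)=\min_S\delta(S),$$

$$TS_j(c)=\min_S\{\delta(S): |S|<TD(c)+2^j\}.$$

Thus $TS_0(c)$ is the size of the smallest witness that attains the teaching dimension, and $TS_j(c)$ decreases to $TS(c)$ as $j$ grows.

### 2.2 Busy beavers, optimal languages and extensions

Fix an optimal oracle machine $U$ for plain Kolmogorov complexity. Let $B(k)$ be the largest number that $U$ outputs on a description of at most $k$ bits with the empty oracle, or 0 if there is none. Define $B'(k)$ in the same way with the halting oracle.

*The oracle* will mean the empty oracle in the time-bounded setting and the halting oracle in the unbounded setting. We write $\mathcal B$ for $B$ or $B'$ accordingly. In both settings, $[p](i)$ can be computed with the oracle. Constants may depend on the language and on $f$, and logarithms are binary.

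A language $L$ is *optimal* if, in the unbounded setting, $K_L(c)\le K_{L'}(c)+O(1)$ for every language $L'$ (Schnorr, 1974). A language $L^+$ is an *$a$-bit extension* of $L$ if, for every $p$, its program $0^ap$ has the outputs and step counts of the $L$-program $p$. Extensions of universal languages are universal, and extensions of optimal languages are optimal.

When we build an extension in the time-bounded setting, we assume that $f$ is at least a certain fixed polynomial, so that the new programs have time to run.

## 3 Teaching size with any number of examples: $TS$

We first need the baseline against which the price of few examples is measured. The upper bound is immediate. The lower bound has to hold against all the short programs of a language that we do not control.

**Theorem 1** *In every language and both settings, $TS(c)\le\mathcal B(K(c)+O(1))$. In the unbounded setting, every optimal language has, for all large $n$, a concept $c$ with $K(c)\le n$ and $TS(c)\ge B'(n-O(1))$ that is the indicator function of a finite set.*

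*Proof* Given the first program of $c$, use the oracle to search for a set that this program fits and that refutes all earlier programs. Output its size. This proves the upper bound.

For the lower bound, fix $k$ and a constant $d$ to be chosen below. Name the descriptions of at most $k$ bits by distinct words $v$ of exactly $k+1$ bits. Let $T_v[s]$ be the output of $U$ on description $v$ after $s$ steps, or 0 if there is none yet, where each halting query is answered by simulating $s$ steps. If the true oracle computation outputs $T$, then $T_v[s]=T$ for all large $s$.

Read a binary word $\sigma$ as a partial function on $x_1,\dots,x_{|\sigma|}$. For each $v$ we maintain a word $\sigma_v$, initially $v$. We call the total function $\sigma_v000\cdots$ the current *candidate* of $v$. At stage $s$, do the following for each $v$.

1. Append zeros to $\sigma_v$ until it is defined on all inputs of length at most $T_v[s]$.
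2. If some program of length at most $k+d$ is seen, within $s$ steps, to agree with the word $\sigma_v0$, replace $\sigma_v$ by $\sigma_v1$.

Only step 2 changes a candidate. A program triggers it at most once in the whole construction: its first $k+1$ values determine $v$, and afterwards it disagrees with $\sigma_v$ forever. So at most $2^{k+d+2}$ candidates ever appear. Each is determined by $d$ and its position in order of appearance, written with exactly $k+d+2$ bits. Hence, for constant $d$, each has complexity at most $k+O(1)$.

The limit of $\sigma_v$ is a partial computable function determined by $d$ and $v$. By optimality it has a program $q_v$ of length at most $k+2\log d+O(1)$, where the last constant is independent of $d$. Fix $d$ so large that this is at most $k+d$.

Now let $v$ describe $B'(k)$. The numbers $T_v[s]$ are bounded, so $\sigma_v$ eventually stops growing. Let $c$ be its last candidate. No program of length at most $k+d$ computes $c$, since such a program would trigger step 2. Thus $q_v$ precedes every program for $c$. But $q_v$ agrees with $c$ on all inputs of length at most $B'(k)$, so every witness contains a longer input. Take $k=n-O(1)$. ∎

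The time-bounded upper bound is attained for a simpler reason. Consider the concept that outputs 1 on $i$ if $U$, on a given description, halts within $|i|$ steps with a value at most $|i|$, and that outputs 0 otherwise. Suppose the language implements these clocked simulations in time $f$ with constant overhead in length, as a suitable extension of any language does. For a description of $B(k)$, this concept agrees with the constant 0 on all inputs shorter than $B(k)$. For large $k$ it comes after the constant 0, so its teaching size is at least $B(k)$.

## 4 Teaching size with few examples: an upper bound on $TS_j$

The search in Theorem 1 cannot find a witness with the fewest examples, because it cannot tell when to stop. Telling it $TD(c)$ would give the bound $\mathcal B(2n+O(1))$. We show that half of this advice is unnecessary.

**Theorem 2** *In every language and both settings, if $K(c)\le n$ and $0\le j\le n/2$, then*

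$$TS_j(c)\le\mathcal B\big(3n/2-j+O(\log(j+2))\big).$$

*Proof* Let $p_1\prec\dots\prec p_N$ be the programs of length at most $n$. Put $w=\lceil\sqrt N\rceil$ and $\Delta=2^j$. A *trace* of length $t\ge0$ is the set of examples given by one of these programs on $x_1,\dots,x_t$. Traces form a tree under inclusion.

For a subset $S$ of a trace, let $\varphi(S)\le N$ be the index of the first program that fits $S$. For a trace $\sigma$, put

$$d(\sigma)=\min\{|S|:S\subseteq\sigma,\ \varphi(S)=\varphi(\sigma)\}.$$

Call $\sigma$ *heavy* if $d(\sigma)\ge2w$, and let $\mathcal T$ be the set of traces contained in a heavy trace.

*The tree $\mathcal T$ is narrow.* We adapt an argument of Kushilevitz et al. (1996). Suppose $\sigma_1,\dots,\sigma_w$ are pairwise incomparable heavy traces. Let $S_a\subseteq\sigma_a$ contain, for each $b\ne a$, the example at the first input where $\sigma_a$ and $\sigma_b$ differ. No program fits two of these sets, so some $S_a$ is fitted by at most $N/w\le w$ of our programs. Refute those with index below $\varphi(\sigma_a)$, using one example of $\sigma_a$ for each. This shows $d(\sigma_a)\le2w-1$, a contradiction.

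Incomparable traces have incomparable extensions, so every antichain in $\mathcal T$ has fewer than $w$ elements. Every finite subset of $\mathcal T$ is therefore covered by fewer than $w$ chains, one for each of its maximal elements.

*A monotone potential.* The value $d(\sigma)$ can rise and fall along a chain. We use instead

$$\psi(\sigma)=\min_{S\subseteq\sigma}\big(|S|+N-\varphi(S)\big),$$

which lies in $[0,N]$ and cannot increase when $\sigma$ is extended. Any $S\subseteq\sigma$ can be completed to a subset of $\sigma$ with value $\varphi(\sigma)$ by adding at most $\varphi(\sigma)-\varphi(S)$ examples. Hence

$$\psi(\sigma)=d(\sigma)+N-\varphi(\sigma).\tag{1}$$

*A short list of lengths.* Let $E$ consist of the following numbers.

- (i) For each $a\le N$ and each $b\in\{1,\dots,\lceil2w/\Delta\rceil,\infty\}$, the least length, if there is one, of a trace $\sigma$ with $\varphi(\sigma)=a$ and $d(\sigma)<b\Delta$.
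- (ii) The length of each $\sigma\in\mathcal T$ that is empty, or at which $\lfloor\psi/\Delta\rfloor$ is smaller than at its parent.

The set $E$ can be enumerated from $n$ and $j$ with the oracle. A chain contains at most $N/\Delta+1$ traces of type (ii). Since $\Delta\le2^{n/2}$,

$$|E|\le N(2w/\Delta+2)+w(N/\Delta+1)=O(2^{3n/2-j}).$$

*The list serves every concept.* Let $p_a$ be the first program of $c$, and let $\sigma_t$ be its trace of length $t$. Let $t_0\in E$ be the number given by (i) for $a$ and $b=\infty$. For $t\ge t_0$ we have $\varphi(\sigma_t)=a$, and $d(\sigma_t)$ decreases to $TD(c)$. We claim that $d(\sigma_t)<TD(c)+\Delta$ for some $t\in E$ with $t\ge t_0$.

If $TD(c)<2w$, use (i) with $b=\lfloor TD(c)/\Delta\rfloor+1$.

Otherwise all the $\sigma_t$ belong to $\mathcal T$. The first length $t_1$ at which $\lfloor\psi(\sigma_t)/\Delta\rfloor$ takes its final value belongs to $E$ by (ii). At $t=\max(t_0,t_1)$ the potential exceeds its final value by less than $\Delta$, and (1) gives the claim.

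Thus $TS_j(c)$ is at most the largest size of a trace of length $t$, for some $t\in E$. To describe this number, give $j$ in self-delimiting form. Follow it by the position of $t$ in the enumeration of $E$, written with exactly $\lceil3n/2\rceil-j+C$ bits for a fixed $C$. The length of the second part determines $n$. The whole description has $3n/2-j+O(\log(j+2))$ bits. ∎

## 5 Teaching size with few examples: a matching lower bound

An *equality test* is a concept that outputs 1 on a single input and 0 on all others.

**Theorem 3** *In either setting, every language has a 16-bit extension with the following property. For all large $n$ and all $0\le j\le n/2-7$, there is an equality test $c$ with $K(c)\le n$,*

$$TS(c)=O(n2^{n/2})\qquad\text{and}\qquad TS_j(c)\ge\mathcal B\big(3n/2-j-O(\log(j+2))\big).$$

The concepts will be the lines of a projective plane, and each point will supply a decoy program that has to be refuted. From time to time, a very long input will refute two decoys at once and so save an example.

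The difficulty is that the programs of the original language must be refuted too, and their behavior is arbitrary. They might make the old examples indispensable and cancel the saving. We will show that, on most lines, nearly all of them can be refuted at no extra cost.

### 5.1 The extension

For each *level* $h\ge5$, take the projective plane over the field with $r=2^h$ elements. It has $P=r^2+r+1$ points and $P$ lines, with $R=r+1$ points on each line and $R$ lines through each point. Name points and lines by their coordinates, using $2h+1$ bits. Level $h$ uses the inputs $e_l=0l$ for each line $l$, and $z_s=1^h01^s$ for each $s$.

Each level has a *scheduler*, described in Section 5.3. This is a machine with a clock and access to the oracle, which occasionally announces a pair of points. The extension has the following programs.

- The *old* program $0^{16}p$ behaves as $p$ does in the original language.
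- The *decoy* $10u$, for a point $u$, outputs 1 on $e_l$ if $u\in l$. It does not halt on $z_s$ if the scheduler announces at its step $s$ a pair containing $u$. On every other input it outputs 0.
- The program $11l$, for a line $l$, computes the equality test $c_l$ for the input $e_l$.
- All remaining programs, including the empty one, compute the constant 0.

Fix a level, and let $Q$ be the set of old programs of length at most $2h+3$. Then $|Q|<2^{-12}r^2$. A set of examples true of $c_l$ leads the learner to $11l$ exactly when

$$\text{it contains }\langle e_l,1\rangle\text{ and refutes all of }Q\text{ and the decoys of the }R\text{ points of }l.\tag{2}$$

Indeed, $\langle e_l,1\rangle$ is needed to refute the empty program, and it refutes every earlier program not listed in (2).

### 5.2 Saving one example

For $q\in Q$, let

$$A_q=\{l:[q](e_l)\ne0\},\qquad\mu_q=|A_q|R/P.$$

Thus $\mu_q$ is the average number of lines of $A_q$ through a point. Call $q$ a *rival* of $l$ if $l\in A_q$. The example $\langle e_l,1\rangle$ refutes every program in $Q$ that is not a rival of $l$. The example $\langle e_{l'},0\rangle$ refutes $q$ whenever $l'\in A_q$.

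A point is *poor* for $q$ if it lies on fewer than $\mu_q/2+1$ lines of $A_q$. A rival $q$ of $l$ is *hard* if more than $R/10$ points of $l$ are poor for $q$. A line $l$ is *good* if

- (a) no set $A_q$ equals $\{l\}$;
- (b) $l$ has at most $R/10$ hard rivals;
- (c) $\sum_q\exp(-\mu_q/20)\le R/10$, where the sum is over the rivals of $l$.

By (a), the first program of $c_l$ for a good line is $11l$, so (2) characterizes its witnesses.

**Lemma 1** *At least half of the lines are good.*

*Proof* Let $A$ be a set of lines, and let $X$ count those through a uniformly random point. Its mean is $\mu=|A|R/P$. Two lines meet in exactly one point and $R^2\ge P$, so

$$\mathbb E[X(X-1)]=|A|(|A|-1)/P\le\mu^2.$$

Hence the variance of $X$ is at most its mean. The same holds with points and lines exchanged.

Now let $l$ be a uniformly random line. A program $q$ is a rival of $l$ with probability $\mu_q/R$. We claim that it is a hard rival with probability at most $100/R$. This is clear if $\mu_q\le100$. Otherwise, by Chebyshev's inequality, the fraction of points that are poor for $q$ is at most $\mu_q/(\mu_q/2-1)^2<1/20$. The number of poor points on $l$ then has mean and variance at most $R/20$, so it exceeds $R/10$ with probability at most $20/R$.

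The expected number of hard rivals is therefore at most $100|Q|/R$. Since $\mu\exp(-\mu/20)\le8$ for all $\mu\ge0$, the sum in (c) has expectation at most $8|Q|/R$. By Markov's inequality, (b) and (c) fail with probabilities at most $1000/4096$ and $80/4096$. Condition (a) fails with probability at most $|Q|/P\le1/4096$. The total is less than $1/2$. ∎

**Lemma 2** *Let $l$ be good, and let $V$ be any set of at least $0.7R$ points of $l$. One can choose a line $l_v\ne l$ through each $v\in V$ so that the examples $\langle e_{l_v},0\rangle$ refute every rival of $l$ that is not hard.*

*Proof* Take $V_1\subseteq V$ with $\lceil R/5\rceil$ points. For $v\in V_1$, choose $l_v$ independently and uniformly among the $r$ other lines through $v$.

Let $q$ be a rival that is not hard. At least $R/10$ points of $V_1$ are not poor for $q$, and each lies on at least $\mu_q/2$ lines of $A_q\setminus\{l\}$. So $q$ survives with probability at most

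$$\big(1-\mu_q/(2r)\big)^{R/10}\le\exp(-\mu_q/20).$$

By (c), some choice leaves at most $R/10$ survivors.

For each survivor $q$, at least $0.4R-1\ge R/10$ points of $V\setminus V_1$ are not poor, and each of these lies on a line of $A_q\setminus\{l\}$. Assign distinct such points to the survivors greedily, and use the corresponding lines. Choose the remaining lines arbitrarily. ∎

Apply Lemma 2 with $V=l$. Add $\langle e_l,1\rangle$ and, using (a), one example $\langle e_{l'},0\rangle$ for each hard rival. The result satisfies (2). Every good line therefore has a witness that uses only inputs $e_{l'}$, and

$$TS(c_l)=O(hr).\tag{3}$$

**Lemma 3** *Let $l$ be good, and suppose that fewer than $R/20$ pairs of points of $l$ have been announced so far. Let $W$ be a witness for $c_l$ none of whose inputs is affected by a later announcement. Using the oracle, one can find points $u,u'\in l$ with the following property. If $\{u,u'\}$ is announced at step $s$, then $c_l$ has a witness with at most $|W|-1$ examples, whose inputs are inputs of $W$, inputs $e_{l'}$, and $z_s$.*

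*Proof* Call a point of $l$ *fresh* if it belongs to no announced pair contained in $l$. At least $0.9R$ points are fresh. For each fresh $v$, choose an example $w_v\in W$ that refutes the decoy of $v$.

The input of $w_v$ comes from another line, or from a pair not contained in $l$. So $w_v$ refutes no other decoy on $l$. In particular the $w_v$ are distinct, and none is $\langle e_l,1\rangle$.

For each hard rival, mark one example of $W$ that refutes it. By (b), $w_v$ is unmarked for at least $0.8R$ fresh points $v$. Let $u,u'$ be two of these points, and let $V$ consist of the others. Since $R\ge33$, we have $|V|\ge0.7R$.

Replace each $w_v$ with $v\in V$ by the example $\langle e_{l_v},0\rangle$ from Lemma 2. Replace both $w_u$ and $w_{u'}$ by $\langle z_s,0\rangle$. All decoys on $l$ are still refuted. The marked examples refute the hard rivals, Lemma 2 covers the other rivals, and $\langle e_l,1\rangle$ refutes the rest of $Q$. So (2) holds. ∎

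### 5.3 The scheduler

Put $k=3h-7$ and $m=r/32$. The scheduler first determines the good lines. It then runs $U$, with the oracle, on all descriptions of at most $k$ bits in parallel. Whenever one of them halts, with output $T$, the scheduler carries out a *round*.

1. Let $l$ be the first good line that has received fewer than $m$ rounds.
2. Choose a *horizon* $t$ larger than $T$, than all previous horizons, than the length of the inputs $e_{l'}$, and than $|z_s|$ for every step $s$ at which a pair has been announced.
3. Among the sets that are true of $c_l$, satisfy (2) and use only inputs of length at most $t$, find one, $W$, with the fewest examples. Evaluate the decoys according to the announcements made so far.
4. Wait until the clock exceeds $t$, and announce the pair given by Lemma 3.

This announcement and all later ones affect only inputs longer than $t$. So the evaluation in step 3 is correct, and Lemma 3 applies because $m\le R/20$. There are fewer than $2^{k+1}=r^2m/2$ rounds, so by Lemma 1 step 1 always finds a line.

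We must check that the decoys are ordinary programs, without an oracle. In the unbounded setting, let the scheduler follow each positive oracle answer by running the queried computation to its end. On input $z_s$, the decoy of $u$ simulates $s$ steps of the scheduler, answering each query by running it for $s$ steps. If the simulation does not announce a pair containing $u$ at step $s$, the decoy outputs 0. Otherwise it continues, in parallel, all computations for which it answered "no". It outputs 0 if one of them halts, and runs forever if none does.

If the decoy runs forever, all its answers were correct, so the announcement is real. Conversely, suppose the real scheduler makes an announcement at step $s$. All positively answered computations have then halted within $s$ steps, so the simulation is faithful. The decoy thus has exactly the behavior specified.

In the time-bounded setting the scheduler makes no queries. Simulating $s$ of its steps takes time polynomial in $|z_s|$. Incidence can be tested in time polynomial in $h$, since an irreducible binary polynomial of degree $h$ can be found in such time (Shoup, 1990). An input too short for the level is answered after reading $O(|i|+1)$ bits of the program. The scheduler can be built into the finite control of the interpreter, so one fixed polynomial in $|i|$ bounds all halting computations of the new programs.

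*Proof of Theorem 3* Let $h=\lfloor(n-3)/2\rfloor$. Then $K(c_l)\le n$, $k\ge3n/2-13$ and $2^j\le m$.

Let $d_l(t)$ be the least number of examples in a witness for $c_l$ with inputs of length at most $t$, or $\infty$ if there is no such witness. By Lemma 3, a round on $l$ with horizon $t$ and announcement at step $s$ gives $d_l(|z_s|)\le d_l(t)-1$. The next horizon exceeds $|z_s|$. Therefore, if $l$ receives $g$ rounds with horizon at least $T$, then

$$d_l(T)\ge TD(c_l)+g.\tag{4}$$

Let $T=\mathcal B(k-j-2\log(j+2)-C)$. For a sufficiently large constant $C$, each of the numbers $T,T+1,\dots,T+2^{j+1}-1$ has a description of at most $k$ bits. It consists of $j$ in self-delimiting form, the offset in $j+1$ bits, and a description of $T$. So at least $2^{j+1}$ rounds have horizon at least $T$. Since horizons increase, this is true of the last $2^{j+1}$ rounds.

Rounds are given to lines in consecutive blocks of $m\ge2^j$. Hence one of the last two lines used, say $l$, receives at least $2^j$ of these rounds. By (4), every witness for $c_l$ of size at most $T$ has at least $TD(c_l)+2^j$ examples. Thus $TS_j(c_l)>T$, and (3) gives the bound on $TS(c_l)$. ∎

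Compare this with Theorem 1. In the extension, some equality test with an $n$-bit program has $TS_0$ larger than the teaching size of *every* concept with a program of $1.49n$ bits, for all large $n$. The same is true after applying any fixed computable function to those teaching sizes.

## 6 The number of examples in a smallest witness

We now reverse the question. The teaching book of Telle et al. (2019) records witnesses of minimum size. Each example in such a witness is the only one to refute some earlier program, so there are fewer than $2^{n+1}$ examples when $K(c)\le n$. This cannot be improved by more than a constant factor, even for optimal languages and concepts of constant teaching dimension.

**Theorem 4** *In either setting, every language has an extension in which, for all large $n$, some total concept $c$ has $K(c)\le n$ and $TD(c)\le3$, while every witness of size $TS(c)$ has $\Omega(2^n)$ examples.*

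*Proof* There are binary codes of constant rate and constant relative distance that can be encoded in polynomial time (Justesen, 1972). So fix a power of two $b$ and a constant $\gamma>0$ such that, for all large $m=2^h$, we have such a code $G:\{0,1\}^m\to\{0,1\}^{bm}$ with distance at least $\gamma m$. Put

$$F(\alpha)=G(\alpha)\,\overline{G(\alpha)}\,0^{bm}\,1^{bm},$$

where the bar denotes bitwise complement. For $\alpha\ne\beta$, each of the four pairs of bits occurs as $(F(\alpha)_u,F(\beta)_u)$ in at least $\gamma m$ positions $u$.

Level $h$ has its own, easily recognized inputs of three kinds:

- a short input $y_u$, of length $\Theta(h)$, for each position $u\le4bm$;
- a long input $e_\alpha$ for each $\alpha\in\{0,1\}^m$;
- one further input $z$.

Pad the long inputs so that their examples all have the same size $\Lambda$, larger than the total size of all the short examples. Pad $z$ to length at least $3\Lambda$.

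The decoy $10u$ outputs $F(\alpha)_u$ on $e_\alpha$, outputs 1 on $y_u$ and $z$, and outputs 0 elsewhere. For $v\le m$, the program $11v$ computes the concept $c_v$ that outputs $\alpha_v$ on $e_\alpha$ and 0 elsewhere. Both $u$ and $v$ are written with $\log(4bm)$ bits. Old programs get the prefix $0^a$ with $a=\log(4b)+3$, so fewer than $m$ of them precede these programs. All remaining programs compute 0. The new programs run in time polynomial in the input length.

By the pigeonhole principle there are $\alpha\ne\beta$ such that each of these preceding old programs outputs 1 on both $e_\alpha$ and $e_\beta$, or on neither. Let $v$ be the first position where $\alpha$ and $\beta$ differ, say $\alpha_v=1$ and $\beta_v=0$. The examples $\langle e_\alpha,1\rangle$ and $\langle e_\beta,0\rangle$ are true of $c_v$. They refute these old programs, the programs $11v'$ with $v'<v$, the programs of lower levels, and the constant 0. Only decoys of level $h$ remain.

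Adding $\langle z,0\rangle$ shows that $TD(c_v)\le3$. Adding all the short examples instead shows that $TS(c_v)<3\Lambda$. A witness of minimum size therefore omits $z$ and has at most two long examples. At least $\gamma m$ decoys fit those long examples, and each can be refuted only on its own short input. Since $K(c_v)=h+O(1)$, the theorem follows. ∎

## 7 Related Work

Teaching a learner that prefers simple hypotheses was studied by Balbach (2008), and for general preferences by Gao et al. (2016). The closest work is Telle et al. (2019), which defines the teaching size and the two learners used here. It proves that teaching size is unbounded at teaching dimension 1, and observes experimentally that allowing more examples can shorten a witness. Later work orders both concepts and witnesses by size and compares ways of matching them (Ferri et al., 2024; Håvardstun et al., 2024). To our knowledge, the worst-case size of a witness with the fewest examples has not been determined before.

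Several qualitative incomputability results are known. Hernández-Orallo and Telle (2018) show that finding minimal witnesses is incomputable. Beros et al. (2016) and Caro (2021) study the undecidability of teaching problems, and Papazov and Flammarion (2025) rule out computable bounds on characteristic sets for Turing machines. Such results do not separate $TS$ from $TS_0$, since neither has a computable bound. Measuring growth by the program-size form of the busy beaver function (Chaitin, 1987) makes the difference visible.

The combinatorial origin of our exponent is the theorem of Kushilevitz et al. (1996) that a class of $N$ concepts has average teaching dimension $O(\sqrt N)$, with projective planes giving tight examples. Hernández-Orallo and Telle (2018) applied it to the expected teaching dimension of universal languages. From that theorem we take the disjointness argument in the proof of Theorem 2 and the use of a plane in Theorem 3. What we add is control over how often the optimum can *change* as longer inputs are admitted, through the potential (1) and Lemmas 1 to 3.

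The lower bound in Theorem 1 is a counting game of the kind surveyed by Muchnik et al. (2010). It is related to the gap between describing a computable sequence and describing its prefixes (Durand et al., 2002).

## 8 Conclusions

We have determined the worst-case rate of exchange between the two measures of a witness. Insisting on the fewest examples can be as costly as teaching a concept whose program is half as long again. Each doubling of the permitted surplus recovers about one bit of that difference, until a surplus of $2^{n/2}$ examples brings us back to the worst-case teaching size. This gives a quantitative reason to prefer teaching size, although Theorem 4 shows that this choice also has a price.

Theorems 3 and 4 are tight over the class of languages, including the optimal ones, but they do not apply to each language individually. For the unbounded learner in a given optimal language, Theorems 1 and 2 place the worst case of $TS_0$ between $B'(n-O(1))$ and $B'(3n/2+O(1))$. We do not know whether some optimal language attains the lower end. We also leave open the corresponding question for the learner based on Levin's search.

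## References

Balbach FJ (2008) Measuring teachability using variants of the teaching dimension. Theoretical Computer Science 397:94–113

Beros AA, Gao Z, Zilles S (2016) Classifying the arithmetical complexity of teaching models. arXiv:1610.08590

Caro MC (2021) From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382

Chaitin GJ (1987) Computing the busy beaver function. In: Open Problems in Communication and Computation, Springer, pp 108–112

Durand B, Shen A, Vereshchagin N (2002) Descriptive complexity of computable sequences. Theoretical Computer Science 271:47–58

Ferri C, Garigliotti D, Håvardstun B, Hernández-Orallo J, Telle JA (2024) When redundancy matters: Machine teaching of representations. arXiv:2401.12711

Gao Z, Ries C, Simon HU, Zilles S (2016) Preference-based teaching. In: Conference on Learning Theory, pp 971–997

Goldman SA, Kearns MJ (1995) On the complexity of teaching. Journal of Computer and System Sciences 50:20–31

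Håvardstun B, Kratochvíl J, Sunde J, Telle JA (2024) On a combinatorial problem arising in machine teaching. arXiv:2402.04907

Hernández-Orallo J, Telle JA (2018) Finite biased teaching with infinite concept classes. arXiv:1804.07121

Justesen J (1972) A class of constructive asymptotically good algebraic codes. IEEE Transactions on Information Theory 18:652–656

Kushilevitz E, Linial N, Rabinovich Y, Saks M (1996) Witness sets for families of binary vectors. Journal of Combinatorial Theory A 73:376–380

Muchnik AA, Mezhirov I, Shen A, Vereshchagin N (2010) Game interpretation of Kolmogorov complexity. arXiv:1003.4712

Papazov H, Flammarion N (2025) Learning algorithms in the limit. arXiv:2506.15543

Schnorr CP (1974) Optimal enumerations and optimal Gödel numberings. Mathematical Systems Theory 8:182–191

Shoup V (1990) New algorithms for finding irreducible polynomials over finite fields. Mathematics of Computation 54:435–447

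Telle JA, Hernández-Orallo J, Ferri C (2019) The teaching size: Computable teachers and learners for universal languages. Machine Learning 108:1653–1675
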